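# Exact Augmented Lagrangian Duality with a Dimension-Free Penalty for Block-Structured Mixed Integer Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Feizollahi, Ahmed and Sun proved that a norm penalty with a finite coefficient closes the gap of the augmented Lagrangian dual (ALD) of a rational mixed integer linear program (MIP) with finite optimal value. Later work bounded the encoding length of this coefficient by a polynomial in the size of the instance. We study MIPs with finite optimal value and integral constraint data whose blocks are linked by $m$ dualized equations. Each block has at most $s$ equations besides variable bounds, and all matrix entries are at most $\Delta$ in absolute value. We prove that ALD with the $\ell_1$ norm is exact at a coefficient that depends only on $m$, $s$, $\Delta$ and the largest absolute cost. The coefficient is independent of the numbers of blocks and variables, the right-hand sides and the bounds. For fixed $m$ and $s$ and costs in $[-1,1]$, we also determine the worst case of the least exact coefficient. It is $\Theta(\Delta^{ms+m+s})$ for pure integer programs and $\Theta(\Delta^{ms+2m+s-1})$ when the continuous part of every block is totally unimodular. For $N$ general blocks with $s\ge1$ and $\Delta\ge4$, its logarithm is $\Theta(\min\{N\ln\Delta,\Delta^s\})$.

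**Keywords** mixed integer linear programming; augmented Lagrangian duality; exact penalty; block structure

## 1 Introduction

Our subject is the mixed integer linear programming (MIP) problem

$$z^{\rm IP}:=\inf\{c^\top x \mid Ax=b,\ x\in X=X_1\times\dots\times X_N\}\tag{1}$$

together with its augmented Lagrangian dual (ALD)

$$z_\rho^{\rm LD+}:=\sup_{\lambda\in\mathbb R^m}\ \inf_{x\in X}\{c^\top x+\lambda^\top(b-Ax)+\rho\,\psi(b-Ax)\}.$$

Each *block* $X_i$ is a mixed integer linear set, $\psi$ is the augmenting function, and $\rho$ is the penalty coefficient. The case $N=1$ is a general MIP. In typical applications of Lagrangian relaxation, many blocks are linked by a few coupling constraints $Ax=b$.

ALD is called *exact* if $z_\rho^{\rm LD+}=z^{\rm IP}$ for a finite $\rho$. Boland and Eberhard [3] proved exactness for finite $X$. Feizollahi, Ahmed and Sun [12, Theorem 4] proved it for every rational MIP with finite optimal value when $\psi$ is a norm, without estimating $\rho$. Gu, Ahmed and Dey [14] extended this result to convex quadratic objectives and showed that a coefficient of polynomial encoding length suffices. Bhardwaj, Narayanan and Pathapati [1] treated further convex objectives and derived coefficients from local estimates of the value function. Lefebvre and Schmidt [16] treated nonconvex problems and showed that, in the linear case, an exact coefficient can be computed in polynomial time. Peng et al. [18] described the least exact coefficient geometrically and covered Lipschitz objectives on finite unions of polyhedra.

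A number of polynomial encoding length may be exponential in the number of variables. These results therefore do not tell us whether $\rho$ must keep growing as blocks are added to a model. We show that it need not. Suppose that (1) has a finite optimal value and integral constraint data, that each block is described by variable bounds and at most $s$ equations, and that the matrix entries are at most $\Delta$ in absolute value. For $\psi=\|\cdot\|_1$, we obtain the following.

1. ALD is exact for $\rho\ge\bar\rho\,\|c\|_\infty$, where $\bar\rho$ is explicit and is bounded in terms of $m$, $s$ and $\Delta$ alone (Theorem 3). This implies [12, Theorem 4]. To our knowledge, it is the first such bound for MIPs that is independent of the numbers of blocks and variables.
2. Fix $m$ and $s$, and let $\|c\|_\infty\le1$. The worst case of the least exact coefficient is $\Theta(\Delta^{ms+m+s})$ for pure integer programs (IPs). It is $\Theta(\Delta^{ms+2m+s-1})$ if the continuous part of every block is totally unimodular. In particular, it is $\Theta(\Delta^{2m-1})$ when all equations are dualized (Theorem 4).
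3. For $N$ general blocks with $s\ge1$ and $\Delta\ge4$, the logarithm of this worst case is $\Theta(\min\{N\ln\Delta,\Delta^s\})$ (Theorem 4). Thus the required penalty can grow exponentially with $N$ at first, and then it stops growing. All our lower bounds allow the best choice of multipliers.
4. A dimension-free coefficient also exists for objectives that are Lipschitz in the $\ell_1$ norm (Theorem 5). For two-stage stochastic MIPs with such blocks and relatively complete recourse, there is an exact coefficient independent of the number and probabilities of the scenarios (Theorem 6).

Our tools come from the theory of block-structured integer programs. Eisenbrand and Weismantel [11] used the Steinitz lemma to obtain dimension-free proximity bounds, and their method was carried over to blocks in [9, 10]. Our upper bound for pure IPs also follows readily from [10], and we claim no novelty for it. The mixed integer case needs a different argument, because mixed integer Graver elements can have norm growing with $N$ [4]. Brand, Koutecký and Ordyniak [5] bounded the denominators of vertices of block-structured polyhedra and used this to rescale MIPs to pure IPs. That idea, combined with Proposition 3 below, would also lead to some dimension-free coefficient. However, rescaling enlarges $\Delta$ by the common denominator. We avoid rescaling in order to obtain the optimal orders.

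Section 2 states the assumptions and the earlier results that we need. Section 3 bounds the duality gap independently of the dimension. Section 4 proves exactness, the lower bounds and the two extensions.

## 2 Preliminaries

We write $e_j$ for the $j$th unit vector and use the convention $0^0=1$. Rounding is coordinatewise. A sum of vectors is *conformal* if all its terms lie in one closed orthant. If $v-w$ is a conformal sum, then adding some of its terms to $w$ gives a point that lies coordinatewise between $w$ and $v$.

**Assumption 1** Problem (1) satisfies the following.

a) Each block has the form
$$X_i=\{x_i\in\mathbb Z^{n_i'}\times\mathbb R^{n_i''} : E_ix_i=f_i,\ \underline x_i\le x_i\le\overline x_i\}.$$
The matrix $A=[A_1,\dots,A_N]$ has $m\ge1$ rows, and each $E_i$ has $s\ge0$ rows. Zero rows are allowed. The entries of these matrices are integers of absolute value at most $\Delta$, where $\Delta$ is a positive integer. The vectors $b$ and $f_i$ are integral, and every bound is integral or infinite. The vector $c$ is real.

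b) The value $z^{\rm IP}$ is finite.

**Remark 1** Every rational MIP with finite optimal value can be written in this form with $N=1$, by scaling rows and adding slack variables.

**Definition 1 (Local minors).** A *local minor* of block $i$ is the absolute value of a nonzero subdeterminant of $E_i$ that uses only columns of continuous variables. The number 1 always counts as a local minor. Let $\delta$ be the largest local minor of any block, and let

$$q:=\max\{\operatorname{lcm}(\delta_1,\dots,\delta_N):\ \delta_i\text{ is a local minor of block }i\}.$$

By definition,

$$\delta\le s!\,\Delta^s,\qquad q\le\min\{\delta^N,\ \operatorname{lcm}(1,\dots,\delta)\}.\tag{2}$$

We have $\delta=q=1$ exactly when the continuous columns of each $E_i$ form a totally unimodular matrix. This includes pure IPs and the case $s=0$. We will use the constants

$$\begin{aligned}
\Gamma&:=5(m+s)(6s\Delta)^s,\\
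K&:=7m\,\delta^{4m+4}\,\Gamma\,(6m\Delta\Gamma)^m,\\
D&:=q\,\big(m(s+1)\delta\Delta\big)^{m-1}.
\end{aligned}\tag{3}$$

By (2), all three are bounded in terms of $m$, $s$ and $\Delta$.

### 2.1 Exact Penalty Threshold

Unless stated otherwise, $\psi=\|\cdot\|_1$. We put $r(x):=\|b-Ax\|_1$.

**Definition 2 (Relaxation and threshold).** The augmented Lagrangian relaxation (ALR) of (1) is

$$z_\rho^{\rm LR+}(\lambda):=\inf_{x\in X}\{c^\top x+\lambda^\top(b-Ax)+\rho\, r(x)\}.\tag{4}$$

The *threshold* of (1) is $\rho^*:=\inf\{\rho\ge0: z_\rho^{\rm LD+}=z^{\rm IP}\}$.

Restricting (4) to the feasible points of (1) shows that $z_\rho^{\rm LR+}(\lambda)\le z_\rho^{\rm LD+}\le z^{\rm IP}$. Our lower bounds on $\rho^*$ use the following observation.

**Proposition 1** *If $x^+,x^-\in X$ satisfy $Ax^+-b=-(Ax^--b)\neq0$, then*

$$\rho^*\ge\frac{z^{\rm IP}-\frac12c^\top(x^++x^-)}{r(x^+)}.$$

*Proof* Average the objective of (4) over the two points. The multiplier terms cancel, so $z_\rho^{\rm LD+}\le\frac12c^\top(x^++x^-)+\rho\, r(x^+)$. □

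### 2.2 ALD for MIPs

The result that we strengthen is the following.

**Proposition 2** [12, Theorem 4], [14, Theorem 11] *For a rational MIP with finite optimal value and any norm $\psi$, there is a finite $\rho$ with $z_\rho^{\rm LD+}=z^{\rm IP}$. For the $\ell_1$ or $\ell_\infty$ norm, its encoding length can be bounded by a polynomial in that of the instance.*

Our proofs do not use Proposition 2.

### 2.3 Zero-Sum Families

The Steinitz lemma, in the form of [13], holds for any norm on $\mathbb R^d$. It states that vectors of norm at most 1 with sum zero can be ordered so that every partial sum has norm at most $d$. The next lemma is a version of the argument of [11].

**Lemma 1** *Let $M\ge1$ and $\beta\ge0$. Consider a finite family of vectors in $\mathbb Z^d$, each of $\ell_\infty$ norm at most $M$, whose sum $\sigma$ satisfies $\|\sigma\|_\infty\le\beta M$.*

a) *One can delete at most $(\beta+1)(6dM)^d$ members so that the others sum to zero.*

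b) *If $\sigma=0$, the family can be partitioned into zero-sum subfamilies with at most $2(6dM)^d$ members each.*

*Proof* The case $d=0$ is trivial, so let $d\ge1$. Suppose first that the family has $T\ge1$ members and no nonempty zero-sum subfamily. Subtract $\sigma/T$ from each member and apply the Steinitz lemma. In the resulting order, all $T+1$ partial sums of the original vectors, including the empty sum, lie within distance $2dM$ of the segment $[0,\sigma]$. They are distinct integer points.

Cut the segment into $\lfloor\beta\rfloor+1$ parts of length at most $M$. The $2dM$-neighborhood of each part lies in a cube of side $(4d+1)M$, which contains at most $(6dM)^d$ integer points. Hence

$$T+1\le(\beta+1)(6dM)^d.\tag{5}$$

This also holds for $T=0$.

For a), keep a maximal zero-sum subfamily, possibly empty, and apply (5) to its complement. For b), partition the family into minimal nonempty zero-sum subfamilies. Remove one member from such a subfamily and apply (5) with $\beta=1$. □

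## 3 Dimension-Free Duality Gap with ALD

We first reduce ALR to certain points of $X$ with few fractional coordinates in each block. We then bound the distance from such a point to the feasible set.

### 3.1 A Primal Reduction of ALD

Given $x\in X$, choose a diagonal matrix $S$ with diagonal entries $\pm1$ such that $S(Ax-b)\ge0$. We call

$$C:=\{y:\ E_iy_i=f_i\ \ \forall i,\quad \lfloor x\rfloor\le y\le\lceil x\rceil,\quad S(Ay-b)\ge0\}$$

a *cell* of $x$. A vertex of a cell is a *basic point*.

**Proposition 3** *Under Assumption 1-a, a cell $C$ of $x\in X$ is a polytope with $x\in C\subseteq X$. The integer variables are constant on $C$, and each function $|(Ay-b)_j|$ is affine on $C$. Thus $x$ is a convex combination $\sum_j\theta_jv^j$ of vertices of $C$, with $r(x)=\sum_j\theta_jr(v^j)$.*

*Proof* The box $[\lfloor x\rfloor,\lceil x\rceil]$ fixes the integer variables. It respects the variable bounds because they are integral or infinite. On $C$ we have $|(Ay-b)_j|=S_{jj}(Ay-b)_j$. □

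Bounding a penalty through the least violation at a vertex is a familiar device in concave minimization [17]. Part a) of the next lemma is a statement of Shapley–Folkman type (cf. [20]). Part b) is related to the denominator bounds in [1, 5], but the least common multiple here involves only local minors.

**Lemma 2** *Suppose Assumption 1 holds, and let $v$ be a basic point.*

a) *Each $v_i$ has at most $m+s$ fractional coordinates. For all but at most $m$ blocks, $\delta_iv_i$ is integral for some local minor $\delta_i$.*

b) *Either $r(v)=0$ or $r(v)\ge1/D$.*

*Proof* Let $\Phi_i$ be the set of fractional coordinates of $v_i$. These belong to continuous variables. Let $V_i$ be the space of vectors in $\ker E_i$ supported on $\Phi_i$, and put $k_i:=\dim V_i$. Then $|\Phi_i|\le s+k_i$.

Choose a nonsingular submatrix $B_i$ of maximum order within the columns $\Phi_i$ of $E_i$. Put $\delta_i:=|\det B_i|$, with $\delta_i=1$ if the order is zero. For each of the $k_i$ coordinates of $\Phi_i$ outside $B_i$, Cramer's rule gives an integral vector of $V_i$ that equals $\delta_i$ in this coordinate and vanishes in the other coordinates outside $B_i$. These vectors form a basis of $V_i$. Each has at most $s+1$ nonzero entries, all of absolute value at most $\delta$.

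Extend these vectors by zeros, and collect them over all blocks as the $k:=\sum_ik_i$ columns of a matrix $G$. Write

$$v=v^0+G\tau,$$

where $\tau$ is chosen so that each $v_i^0$ vanishes on the coordinates of $\Phi_i$ outside $B_i$. Then $E_iv_i^0=f_i$, and $v_i^0$ is integral outside the columns of $B_i$. Hence $\delta_iv_i^0$ is integral.

Let $I$ be the set of coupling rows that $v$ satisfies, and let $A_I$ consist of these rows. If $A_IG\tau'=0$ for some $\tau'\ne0$, then $v\pm\epsilon G\tau'$ lie in the cell for small $\epsilon>0$. This is impossible at a vertex. So $A_IG$ has full column rank, and $k\le|I|\le m$. Since $v_i=v_i^0$ whenever $k_i=0$, part a) follows.

Now let $r(v)>0$, so that $k\le|I|\le m-1$. The matrix $AG$ is integral, with entries of absolute value at most $(s+1)\delta\Delta$. Take a nonsingular $k\times k$ submatrix of $A_IG$, and let $\eta$ be the absolute value of its determinant, with $\eta=1$ if $k=0$. Then

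$$\eta\le\big(m(s+1)\delta\Delta\big)^{m-1}.$$

Put $q':=\operatorname{lcm}(\delta_1,\dots,\delta_N)\le q$. The vector $q'v^0$ is integral, and $A_IG\tau=b_I-A_Iv^0$. Therefore $q'\eta\tau$ is integral, and so is $q'\eta(Av-b)$. This gives $r(v)\ge1/(q'\eta)\ge1/D$. □

### 3.2 Bounded Duality Gap for MIPs

**Lemma 3** *Let $E$ be an integral matrix with $s$ rows and entries of absolute value at most $\Delta$. Let $d\in\ker E$ have at most $2(m+s)$ fractional coordinates. Then $d$ is a conformal sum $h+\sum_jg^j$ of vectors in $\ker E$, each of $\ell_1$ norm at most $\Gamma$, in which every $g^j$ is integral.*

*Proof* Round $d$ toward zero to obtain $\tilde d$, and write $\tilde d$ as a conformal sum of signed unit vectors. Their images under $E$ have $\ell_\infty$ norm at most $\Delta$. These images sum to $E(\tilde d-d)$, whose $\ell_\infty$ norm is at most $2(m+s)\Delta$.

By Lemma 1-a, we can delete at most $(2m+2s+1)(6s\Delta)^s$ unit vectors so that the others sum to a vector in $\ker E$. By Lemma 1-b, the remaining unit vectors can be grouped into vectors $g^j\in\ker E$ with $\|g^j\|_1\le2(6s\Delta)^s\le\Gamma$.

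Let $h$ be the sum of $d-\tilde d$ and the deleted unit vectors. Then $h=d-\sum_jg^j\in\ker E$, and $\|h\|_1\le(4m+4s+1)(6s\Delta)^s\le\Gamma$. □

Applied to every block, Lemma 3 leaves up to $N$ fractional remainders. The main step of the next proof bundles all but a bounded number of them into short vectors whose images under $A$ are integral.

**Proposition 4** *Suppose Assumption 1 holds. For every basic point $v$, there is a feasible point $y$ of (1) with*

$$\|v-y\|_1\le K(1+r(v)).$$

*Proof* Applying Proposition 3 to a feasible point gives a feasible basic point $w$. By Lemma 2-a, each $v_i-w_i\in\ker E_i$ has at most $2(m+s)$ fractional coordinates. Lemma 3 gives conformal sums

$$v_i-w_i=h_i+\sum_jg_i^j.$$

Each $h_i$ differs from $v_i-w_i$ by an integral vector, so it is integral on the integer variables. We regard all terms as vectors in the full space.

By Lemma 2-a, for all but at most $2m$ blocks there is an integer $1\le\nu_i\le\delta^2$ such that $\nu_ih_i$ is integral. Classify these blocks by the pair

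$$(\nu_i,\ Ah_i \bmod \mathbb Z^m).$$

There are at most $\delta^{2m+2}$ classes. In a class with first entry $\nu$, form as many disjoint groups of $\nu$ blocks as possible. The sum of the $h_i$ over a group has an integral image under $A$. Fewer than $\delta^2$ blocks of each class remain ungrouped.

Let $h$ be the sum of all ungrouped $h_i$, including those of the at most $2m$ exceptional blocks. Denote the group sums and the vectors $g_i^j$ by $p^1,\dots,p^T$. Put $P:=\delta^2\Gamma$ and $\beta_0:=3m\delta^{2m+2}$. Then $v-w=h+\sum_jp^j$ is a conformal sum, and

$$Ap^j\in\mathbb Z^m,\qquad\|p^j\|_1\le P,\qquad\|h\|_1\le(2m+\delta^{2m+4})\Gamma\le\beta_0P.$$

Thus $\|Ap^j\|_\infty\le\Delta P$, and

$$\Big\|\sum_jAp^j\Big\|_\infty=\|Av-b-Ah\|_\infty\le(r(v)+\beta_0)\Delta P.$$

By Lemma 1-a, there is an index set $J$ with $\sum_{j\in J}Ap^j=0$ that omits at most $(r(v)+\beta_0+1)(6m\Delta P)^m$ indices.

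Set $y:=w+\sum_{j\in J}p^j$. This point satisfies the coupling equations, the block equations and the integrality constraints. It lies between $w$ and $v$, so it also satisfies the bounds. Finally,

$$\|v-y\|_1\le\|h\|_1+\sum_{j\notin J}\|p^j\|_1\le(r(v)+2\beta_0+1)\,P\,(6m\Delta P)^m\le K(1+r(v)),$$

where the last step uses $2\beta_0+1\le7m\delta^{2m+2}$. □

**Theorem 1** *Under Assumption 1,*

$$c^\top x\ge z^{\rm IP}-K\|c\|_\infty(1+r(x)),\qquad\forall x\in X.\tag{6}$$

*In particular, $z^{\rm IP}-z_\rho^{\rm LD+}\le K\|c\|_\infty$ for all $\rho\ge K\|c\|_\infty$.*

*Proof* For a basic point $v$, take $y$ from Proposition 4. Then $z^{\rm IP}\le c^\top y\le c^\top v+\|c\|_\infty\|v-y\|_1$, which gives (6) at $v$. Proposition 3 extends the inequality to $X$. The last claim follows by taking $\lambda=0$. □

**Remark 2** Estimates of the form (6) go back to Blair and Jeroslow [2] and Cook et al. [8]. What matters here is that $K$ is independent of the dimension and, for fixed $m$ and $s$, polynomially bounded in $\Delta$. For example, let $c\ne0$, $\epsilon>0$ and $\rho\ge(1+1/\epsilon)K\|c\|_\infty$. By (6), every optimal solution of ALR with $\lambda=0$ has $r(x)\le\epsilon$.

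## 4 Exact Penalty Representation with a Dimension-Free Coefficient

### 4.1 Pure IP case

**Theorem 2** *If (1) is a pure IP satisfying Assumption 1, then $\rho^*\le2K\|c\|_\infty$. For fixed $m$ and $s$, this bound is $O(\Delta^{ms+m+s})\|c\|_\infty$.*

*Proof* An infeasible $x\in X$ has $r(x)\ge1$, so (6) gives $c^\top x+2K\|c\|_\infty r(x)\ge z^{\rm IP}$. Feasible points satisfy this inequality as well. The order of $K$ follows from (3) with $\delta=1$. □

### 4.2 MIP case

We first show that the polynomial bound of Theorem 2 fails once continuous variables are present. We then prove that a dimension-free bound still holds, and that it has the right order.

#### 4.2.1 Counterexample to a polynomial bound

**Proposition 5** *Let $s\ge1$ and $\Delta\ge2$, and let $\mathcal K$ be a nonempty set of odd positive integers not exceeding $\Delta^s$. There is an instance satisfying Assumption 1, with $m=1$, $N=|\mathcal K|$ and $\|c\|_\infty=1$, whose threshold equals $\operatorname{lcm}(\mathcal K)$.*

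The following example proves the proposition.

**Example 1** Write each $k\in\mathcal K$ as $k=\sum_{j=0}^{s-1}d_{kj}\Delta^j$ with integers $0\le d_{kj}\le\Delta$. Block $k$ has free continuous variables $y_{k0},\dots,y_{k,s-1}$, a free integer variable $a_k$, and the $s$ equations

$$y_{kj}=\Delta y_{k,j-1}\quad(1\le j\le s-1),\qquad\sum_{j=0}^{s-1}d_{kj}y_{kj}=a_k.$$

Thus $y_{k0}$ ranges over $\frac1k\mathbb Z$. Add a binary variable $w$ to one of the blocks, and consider

$$\min\ -w\quad\text{s.t.}\quad w+2\sum_{k\in\mathcal K}y_{k0}=0.$$

Let $Q:=\operatorname{lcm}(\mathcal K)$, which is odd. The sum $\sum_ky_{k0}$ ranges over $\frac1Q\mathbb Z$. For $w=1$, the left side of the coupling equation therefore ranges over the odd multiples of $1/Q$.

It follows that $z^{\rm IP}=0$ and $z_Q^{\rm LR+}(0)=0$, so $\rho^*\le Q$. There are also two points of cost $-1$ with residuals $\pm1/Q$. Proposition 1 gives $\rho^*\ge Q$.

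#### 4.2.2 Exact ALD with the sharp Lagrangian for block-structured MIPs

We now state the main result.

**Theorem 3** *Suppose Assumption 1 holds, and let $\bar\rho:=2DK$. For every $\lambda\in\mathbb R^m$,*

$$z_\rho^{\rm LR+}(\lambda)=z_\rho^{\rm LD+}=z^{\rm IP}\qquad\text{whenever}\qquad\rho\ge\bar\rho\,\|c\|_\infty+\|\lambda\|_\infty.$$

*If the inequality on $\rho$ is strict, then ALR (4) and problem (1) have the same optimal solutions. Moreover,*

$$\bar\rho=C_{m,s}\;q\;\delta^{5m+3}\,\Delta^{ms+2m+s-1},\tag{7}$$

*where $C_{m,s}$ depends only on $m$ and $s$. In particular, $\bar\rho$ is bounded by a function of $m$, $s$ and $\Delta$.*

*Proof* We claim that every basic point $v$ has a feasible point $y$ with

$$\|v-y\|_1\le2DK\,r(v).\tag{8}$$

If $r(v)=0$, take $y=v$. Otherwise Lemma 2-b gives $1+r(v)\le2D\,r(v)$, and (8) follows from Proposition 4.

By (8), the inequality

$$c^\top x+\bar\rho\,\|c\|_\infty r(x)\ge z^{\rm IP}$$

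holds at all basic points. By Proposition 3, it holds on $X$. Since $\lambda^\top(b-Ax)\ge-\|\lambda\|_\infty r(x)$, the objective of (4) at any $x\in X$ is at least

$$z^{\rm IP}+\big(\rho-\bar\rho\,\|c\|_\infty-\|\lambda\|_\infty\big)r(x).$$

Together with weak duality, this proves the equalities. If the coefficient of $r(x)$ is positive, no infeasible point is optimal for (4). The two objectives agree at feasible points, so the optimal solutions coincide.

Substituting (3) gives (7) with

$$C_{m,s}=14m(6m)^m\big(m(s+1)\big)^{m-1}\big(5(m+s)(6s)^s\big)^{m+1}.$$

The last assertion follows from (2). □

**Remark 3** Any norm $\psi$ satisfies $\psi\ge\gamma\|\cdot\|_1$ for some $\gamma>0$. Theorem 3 then holds for $\psi$ after dividing the required coefficient by $\gamma$. In view of Remark 1, this recovers [12, Theorem 4]. For the $\ell_p$ norms, one may take $\gamma=1/m$.

#### 4.2.3 Tightness of the penalty coefficient

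For $s=1$, the threshold in Example 1 equals $q$. The next example shows that the exponent of $\Delta$ in (7) cannot be lowered.

**Example 2** Let $\Delta\ge2$ and $\kappa:=\Delta^{s+1}$. With $e_{m+1}:=0$, consider

$$\begin{aligned}
\min\ \ &\Delta^sx\\
\text{s.t. }\ &x\,e_1+\sum_{i=1}^my_i(\kappa e_i-e_{i+1})+\sum_{j=1}^{m-1}t_j(e_{j+1}-\Delta e_j)=-e_1,\\
&x\in\mathbb Z_+,\quad y\in\mathbb Z^m,\quad t\in[0,1]^{m-1}.
\end{aligned}\tag{9}$$

To put (9) in the form of Assumption 1, replace each integer variable $\zeta$ by a block of integer variables $\zeta_0=\zeta,\zeta_1,\dots,\zeta_s$ with equations $\zeta_j=\Delta\zeta_{j-1}$. Then write $\Delta^s\zeta$ as $\zeta_s$ and $\kappa\zeta$ as $\Delta\zeta_s$. The variables $t$ form one further block with a zero matrix. The resulting instance has $\|c\|_\infty=1$ and $\delta=q=1$.

We first compute $z^{\rm IP}$. The columns of $y$ generate the lattice

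$$\Big\{u\in\mathbb Z^m:\ \sum_i\kappa^{i-1}u_i\equiv0\pmod{\kappa^m}\Big\}.$$

Indeed, they belong to it, and their determinant equals its index $\kappa^m$. Reading rows $m,m-1,\dots,2$ in turn shows that $t$ is integral at every feasible point. Hence $(x,t)$ extends to a feasible point if and only if $t$ is binary and

$$x+1+\sigma(t)\equiv0\pmod{\kappa^m},\qquad\text{where }\ \sigma(t):=(\kappa-\Delta)\sum_{j=1}^{m-1}\kappa^{j-1}t_j.$$

We have $0\le\sigma(t)\le\sigma(\mathbf 1)\le\kappa^{m-1}-1$. So there is an optimal solution $(x^*,y^*,\mathbf 1)$ with

$$x^*=\kappa^m-1-\sigma(\mathbf 1)\ge\kappa^m/2\ge1.$$

In particular, $z^{\rm IP}\ge\frac12\Delta^{ms+m+s}$.

Next put $\tau_j:=\Delta^{-j}$ and $\epsilon:=\Delta^{1-m}$. By telescoping,

$$\sum_{j=1}^{m-1}\tau_j(e_{j+1}-\Delta e_j)=\epsilon e_m-e_1.$$

At $(0,0,\tau)$, the left side of the coupling equations exceeds the right side by $\epsilon e_m$, and the cost is 0. At $(x^*-1,y^*,\mathbf 1-\tau)$, the difference is $-\epsilon e_m$, and the cost is below $z^{\rm IP}$. Proposition 1 gives

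$$\rho^*\ge\frac{z^{\rm IP}}{2\epsilon}\ge\tfrac14\Delta^{ms+2m+s-1}.\tag{10}$$

Deleting $t$ from (9) leaves a pure IP with an optimal solution $(x^*,y^*)$ in which $x^*=\kappa^m-1$. The points $(0,0)$ and $(x^*-1,y^*)$ have residuals $e_1$ and $-e_1$. For this IP, Proposition 1 gives

$$\rho^*\ge\tfrac12z^{\rm IP}\ge\tfrac14\Delta^{ms+m+s}.\tag{11}$$

**Theorem 4** *Fix $m\ge1$ and $s\ge0$, and let $\Delta\ge4$. For each class below, let $R$ be the supremum of $\rho^*$ over its instances that satisfy Assumption 1 and $\|c\|_\infty\le1$. All implied constants depend only on $m$ and $s$.*

a) *For pure IPs, $R=\Theta(\Delta^{ms+m+s})$.*

b) *For MIPs with $\delta=1$, $R=\Theta(\Delta^{ms+2m+s-1})$.*

c) *For MIPs with at most $N$ blocks and $s\ge1$, $\ln R=\Theta(\min\{N\ln\Delta,\ \Delta^s\})$.*

d) *For MIPs with any number of blocks and $s=1$, $\ln R=(1+o(1))\Delta$ as $\Delta\to\infty$.*

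*Proof* Part a) follows from Theorem 2 and (11). Part b) follows from Theorem 3 and (10).

For the other parts, we use two consequences of the prime number theorem and Bertrand's postulate [15, Chapter XXII]. First, $\ln\operatorname{lcm}(1,\dots,k)=(1+o(1))k$. Second, for $k\ge2$, the number of primes in $(k/2,k]$ is at least a positive constant times $k/\ln k$.

By (2) and (7), every instance has $\ln\bar\rho\le\ln q+O(\ln\Delta)$. The two bounds on $q$ in (2) now give the upper bound in c). For $s=1$ we have $q\le\operatorname{lcm}(1,\dots,\Delta)$, which gives the upper bound in d).

For the lower bounds, apply Proposition 5 and add $m-1$ zero coupling rows. In c), let $\mathcal K$ consist of $N$ primes from $(\Delta^s/2,\Delta^s]$, or of all these primes if there are fewer than $N$. They are odd, and

$$\ln\operatorname{lcm}(\mathcal K)\ge|\mathcal K|\ln(\Delta^s/2)=\Omega(\min\{N\ln\Delta,\Delta^s\}).$$

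In d), let $\mathcal K$ consist of all odd positive integers up to $\Delta$. Then $\operatorname{lcm}(\mathcal K)\ge\operatorname{lcm}(1,\dots,\Delta)/\Delta$. □

### 4.3 Extensions

Inequality (8) concerns basic points only. At the cost of a larger constant, it extends to all of $X$. Clarke's exact penalty argument [7, Proposition 2.4.3] then applies to objectives that need not be convex or separable.

**Theorem 5** *Suppose Assumption 1-a holds and (1) is feasible. Let $H:=5(m+s)\Delta DK^2$. For every $x\in X$, there is a feasible $y$ with $\|x-y\|_1\le H\,r(x)$. Consequently, if $F:X\to\mathbb R$ is $L$-Lipschitz in the $\ell_1$ norm, then for all $\rho\ge LH$,*

$$\inf_{x\in X}\{F(x)+\rho\,r(x)\}=\inf\{F(x):Ax=b,\ x\in X\}.$$

*Proof* Taking $c=0$, we may use the preceding results. By Proposition 3, there is a basic point $v$ with the same integer variables as $x$ and with $r(v)\le r(x)$. By (8), there is a feasible $w$ with

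$$\|x_{\rm Z}-w_{\rm Z}\|_1\le2DK\,r(x).$$

Here the subscripts Z and C select the integer and continuous variables. Let $W$ be the matrix of all coupling and block equations, and put

$$\sigma:=W_{\rm C}(x_{\rm C}-w_{\rm C})=W(x-w)-W_{\rm Z}(x_{\rm Z}-w_{\rm Z}).$$

Each column of $W$ has $\ell_1$ norm at most $(m+s)\Delta$. Hence $\|\sigma\|_1\le(1+2(m+s)\Delta DK)\,r(x)$.

The matrix $[W_{\rm C},-I]$ again has block structure with parameters $m$, $s$ and $\Delta$. Let $g$ be one of its *circuits*, that is, a nonzero kernel vector with minimal support and coprime integer entries. By Lemma 3, $g$ is a conformal sum of nonzero integral vectors of $\ell_1$ norm at most $\Gamma$ that are annihilated by the block rows. By Lemma 1-b, a nonempty set of at most $2(6m\Delta\Gamma)^m$ of these vectors sums to a kernel vector. This sum is nonzero, integral, and lies between 0 and $g$, so it equals $g$. Therefore $\|g\|_1\le K$.

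Every kernel vector is a conformal sum of positive multiples of circuits [19]. Decompose $(x_{\rm C}-w_{\rm C},\sigma)$ in this way, and add to $w_{\rm C}$ the terms whose $\sigma$-part vanishes. This gives a feasible point $y$ with $y_{\rm Z}=w_{\rm Z}$. Each remaining circuit has a $\sigma$-part of $\ell_1$ norm at least 1, so the remaining multipliers sum to at most $\|\sigma\|_1$. Thus

$$\|x-y\|_1\le2DK\,r(x)+K\|\sigma\|_1\le H\,r(x).$$

The last claim follows from $F(y)\le F(x)+LH\,r(x)$. □

In scenario decomposition [6], the number of dualized equations grows with the number of blocks, so Theorem 3 does not directly give a uniform bound. Consider the two-stage problem

$$z^{\rm SP}:=\inf_{\xi\in X_0}\Big\{c_0^\top\xi+\sum_{i=1}^N\pi_i\varphi_i(\xi)\Big\},\qquad\varphi_i(\xi):=\inf\{c_i^\top y_i:(\xi,y_i)\in X_i\},$$

with $\xi\in\mathbb R^k$ and probabilities $\pi_i>0$. We give each scenario a copy $\xi_i$ of $\xi$ and relax the equations $\xi_i=\xi$.

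**Theorem 6** *Let $X_0\neq\emptyset$ and $X_1,\dots,X_N$ be blocks as in Assumption 1-a. Suppose every $\varphi_i$ is finite on $X_0$. There is a number $\hat\rho$, depending only on $k$, $s$ and $\Delta$, such that*

$$z^{\rm SP}=\inf\Big\{c_0^\top\xi+\sum_{i=1}^N\pi_i\big(c_i^\top y_i+\rho\|\xi_i-\xi\|_1\big):\ \xi\in X_0,\ (\xi_i,y_i)\in X_i\ \ \forall i\Big\}\tag{12}$$

*for all $\rho\ge\hat\rho\max_{i\ge1}\|c_i\|_\infty$. For fixed $k$ and $s$, $\hat\rho$ is polynomially bounded in $\Delta$.*

*Proof* Taking $\xi_i=\xi$ shows that the infimum is at most $z^{\rm SP}$. Form cells with respect to the coupling equations $\xi_i=\xi$. By Proposition 3, the objective of (12) is affine on each cell. It therefore suffices to bound it below by $z^{\rm SP}$ at a vertex.

A vertex is the unique solution of the system formed by the block equations, the coupling equations that it satisfies, and the equations fixing its integral coordinates. Substitute the values of the integral coordinates of $(\xi_i,y_i)$. Scenario $i$ then contributes at most $s+k$ equations in $\xi$ and in its own fractional coordinates.

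Eliminate these fractional coordinates by Cramer's rule. What remains are equations in $\xi$ with integral right-hand sides. Their coefficients are subdeterminants, so they are integers of absolute value at most $\mu:=(s+k)!\,\Delta^{s+k}$. The equations contributed by $X_0$ have the same form. Every solution $\xi$ of all these equations extends to a solution of the full system, so they determine $\xi$. Choosing $k$ independent equations shows that $\eta\xi$ is integral for some integer $1\le\eta\le k!\,\mu^k$.

Fix this $\xi$. Apply Theorem 3 to the single block $X_i$, with the $k$ coupling equations $\eta\xi_i=\eta\xi$ and the entry bound $k!\,\mu^k$. For a single block, $q=\delta\le s!\,\Delta^s$. We obtain

$$c_i^\top y_i+\rho'\|c_i\|_\infty\,\eta\,\|\xi_i-\xi\|_1\ge\varphi_i(\xi),$$

where $\rho'$ depends only on $k$, $s$ and $\Delta$ and is polynomially bounded in $\Delta$. Set $\hat\rho:=k!\,\mu^k\rho'$. The objective of (12) at the vertex is then at least $c_0^\top\xi+\sum_i\pi_i\varphi_i(\xi)\ge z^{\rm SP}$. □

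## 5 Conclusions and final remarks

For MIPs with integral constraint data and finite optimal value, the finite penalty of [12] can be chosen from the largest absolute cost and three parameters: the number of coupling equations, the number of equations per block, and the largest absolute matrix entry. For fixed $m$ and $s$, we found its optimal order for pure IPs and for blocks with a totally unimodular continuous part. For general blocks, we found the order of its logarithm. The exponential growth in that case comes from the different denominators that the blocks contribute to the residual. By Remark 2, a polynomial coefficient suffices if a fixed violation is tolerated.

Two questions remain. We have not optimized the constant $C_{m,s}$, so our bounds need not be tight when $m$ or $s$ grows. We also do not know the optimal powers of $\Delta$ in Theorems 5 and 6.
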